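# A Sharp Sample-Size Threshold for Early-Stopped Fine-Tuning in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained model supplies features that a downstream task may reuse, correct or discard, and each operation has a price in data. We determine these prices for noisy sparse regression with two-layer diagonal linear networks. Suppose the target has $s$ nonzero coordinates in dimension $d$, the pretrained predictor misses or mis-signs $m$ of them, and it contains $f_0$ false positives. Declèves, Boursier and Flammarion proved that early-stopped fine-tuning recovers the signal from order $s+f_0+m^2+mf_0+m\log d$ samples, and conjectured that the quadratic terms are unnecessary. We show that $(1+\epsilon)(s+f_0/2)+O(m\log d)$ samples suffice when the second half of the trajectory is averaged. Our stopping rule requires no knowledge of $s$, $m$, $f_0$ or the noise level. The leading constants are exact: below $s+f_0/2$ samples, the inherited features interpolate the data and nothing new is learned. Without averaging, we obtain the same result at bounded noise-to-signal ratio. In general, for the last iterate, we remove $m^2$ and reduce $mf_0$ to $\sqrt m\,f_0$.

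## 1 Introduction

Fine-tuning is used when a task has too little data to train a model from scratch. The pretrained weights already contain many of the right features, together with some irrelevant ones, and gradient descent must find the rest before it starts to fit noise. This raises two quantitative questions. *How many samples does each inherited or missing feature cost? And can training be stopped at the right moment without knowing the quality of the pretrained model?*

Declèves, Boursier and Flammarion (2026), henceforth DBF, introduced a model in which these questions are precise. They train a diagonal linear network from a pretrained predictor and analyze its limiting saddle-to-saddle path. For balanced signals and moderate noise, their main theorems show that the path finds every true coordinate before any new false positive once
$$n\gtrsim s+f_0+m^2+mf_0+m\log(d/\delta).\tag{1}$$
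The quadratic terms come from a union bound over the faces that the path might visit, and DBF conjecture that they can be dropped. The same union bound makes their stopping rule depend on an upper bound for $m+f_0$.

We control the length of the path instead of counting its faces. The resulting guarantee is stronger than the conjectured scaling: **a correctly inherited coordinate costs one sample, an inherited false positive costs half a sample, and a coordinate to be learned costs order $\log d$ samples.** In particular, recovery is possible with fewer samples than pretrained features. We also prove matching lower bounds, which give a phase transition at $n=s+f_0/2$ whenever $m\log d=o(s+f_0)$.

At this sample size, the last iterate has the estimation rate of DBF and no new false positive. The averaged iterate has both properties and also contains the whole true support. For the last iterate, we prove this final property under an additional condition. It is automatic when $f_0=0$ or when the noise is at most a constant multiple of the smallest coefficient, and it is always implied by (1).

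### 1.1 Related work

**Fine-tuning in diagonal networks.** The closest work is DBF, whose model we keep unchanged. Anguita et al. (2026) study fine-tuning to interpolation after resetting the predictor to zero, using the replica method. Saddle-to-saddle limits were established by Berthier (2023) and Pesme and Flammarion (2023), and for general mirror flows by Berthier and Pillaud-Vivien (2026).

**Inverse scale space flows.** From zero initialization, the limiting path is the inverse scale space flow of Burger et al. (2013). Osher et al. (2016) prove sign consistency for this flow and for its time average. They assume a uniform irrepresentable condition, which needs order $s^2$ Gaussian samples. We borrow their restricted dynamics and their potential function.

**Sign-constrained recovery.** That a sign constraint halves the dimension of a coordinate is classical in static problems (Wendel, 1962; Donoho and Tanner, 2010; Amelunxen et al., 2014). Slawski and Hein (2013) and Meinshausen (2013) showed that such constraints can act as regularizers. We use Wendel's symmetry and this self-regularization to control an entire trajectory. Our coordinatewise estimates adapt the leave-one-out method (El Karoui et al., 2013; Ma et al., 2020). Normalizing by the residual to eliminate the noise level follows the square-root Lasso (Belloni et al., 2011).

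## 2 The fine-tuning model

### 2.1 Regression task and pretrained predictor

We observe $X\in\mathbb R^{n\times d}$ and $y=X\beta^\star+\sigma\xi$. The columns $X_j$ and the noise $\xi$ are independent $\mathcal N(0,I_n/n)$ vectors. The loss is $\mathcal L(\beta)=\frac12\|y-X\beta\|^2$. The target $\beta^\star\neq0$ and the pretrained predictor $\beta^0$ are deterministic. Put $q^0=\operatorname{sign}(\beta^0)$ and
$$S=\operatorname{supp}\beta^\star,\quad F=\operatorname{supp}\beta^0\setminus S,\quad U=S\cup F,\quad R=\{i\in S:q^0_i\ne\operatorname{sign}\beta^\star_i\}.$$
Then $s=|S|$, $f_0=|F|$ and $m=|R|$. For $\delta\in(0,1)$, write
$$a=\min_{i\in S}|\beta_i^\star|,\quad \rho=\frac\sigma a,\quad M=\frac{\|\beta_R^\star\|_1}{a},\quad \Lambda=\log\frac{ed}\delta,\quad \nu=\sqrt{\frac{s+f_0+\log(2/\delta)}n}.$$

The *balanced regime* of DBF assumes $\|\beta^\star\|_\infty\le La$ and $\sigma\le La\sqrt m$ for a constant $L$. It implies $M\le Lm$ and $\rho^2\le L^2m$. Our theorems do not require it.

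### 2.2 Gradient flow and its limiting path

The network $\beta=u\odot v$ is trained by gradient flow on $\mathcal L(u\odot v)$, starting from $u\odot v=\beta^0$ and $u_j^2-v_j^2=2\mu$. Let $\beta^\mu(\tau)$ be the predictor at time $\lambda\tau$, where $\lambda=\frac12\log(1/\mu)$. As $\mu\to0$, the dynamics reduce to the saddle-to-saddle path
$$\theta(\tau)=\int_0^\tau(y-X\beta^\circ),\qquad q=q^0+X^\top\theta,\qquad \beta^\circ(\tau)\in\operatorname*{argmin}_{\beta\in\mathcal F(q(\tau))}\mathcal L(\beta),\tag{2}$$
where $\mathcal F(q)=\{\beta:q\in\partial\|\beta\|_1\}$. This is Algorithm 1 of DBF. The predictor stays constant until a moving coordinate of $q$ reaches $\pm1$, and is then refitted. Our results hold for any choice of minimizers.

The convergence theorem of DBF assumes that every visited face has fewer than $n$ coordinates. This fails at time zero when $n\le|\operatorname{supp}\beta^0|$, so we record a version without that assumption.

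**Proposition 1 (Dual convergence).** *For all $X,y,\beta^0$, the curve $\theta^\mu(\tau)=\int_0^\tau(y-X\beta^\mu)$ converges to $\theta$ as $\mu\to0$, uniformly on bounded intervals.*

## 3 Statistical guarantees

### 3.1 Recovery with the path-length stopping rule

We stop when the curve $\theta$ has travelled a prescribed distance, and we average the second half of the run:
$$\tau_{\rm stop}=\inf\Big\{\tau:\int_0^\tau\|y-X\beta^\circ\|\ge\kappa\sqrt{\frac n\Lambda}\Big\},\qquad \bar\beta=\frac2{\tau_{\rm stop}}\int_{\tau_{\rm stop}/2}^{\tau_{\rm stop}}\beta^\circ.$$

**Theorem 1 (Recovery above $s+f_0/2$).** *For every $\epsilon\in(0,1]$ there are $\kappa,K>0$, depending only on $\epsilon$, with the following property. If $\sigma>0$ and*
$$n\ge(1+\epsilon)\Big(s+\frac{f_0}2\Big)+K(1+M+\rho^2)\Lambda,\tag{3}$$
*then, with probability at least $1-\delta$, the time $\tau_{\rm stop}$ is finite and:*

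1. *$\operatorname{supp}\beta^\circ(\tau)\subseteq S\cup F$ for all $\tau\le\tau_{\rm stop}$;*
2. *$\|\beta^\circ(\tau_{\rm stop})-\beta^\star\|\le K\sigma\nu$ and $\|\bar\beta-\beta^\star\|\le K\sigma\nu$;*
3. *$\operatorname{sign}\bar\beta_S=\operatorname{sign}\beta_S^\star$, and hence $S\subseteq\operatorname{supp}\bar\beta\subseteq S\cup F$.*

*On the same event, the average of $\beta^\mu$ over $[\tau_{\rm stop}/2,\tau_{\rm stop}]$ tends to $\bar\beta$ as $\mu\to0$. If $\sigma=0$ and (3) holds, then with probability at least $1-\delta$ the path stays supported in $S\cup F$ and terminates at $\beta^\star$ without being stopped.*

In the balanced regime with $m\ge1$, condition (3) follows from
$$n\ge(1+\epsilon)(s+f_0/2)+C_{\epsilon,L}\,m\log(ed/\delta).$$
Taking $\epsilon=1$ gives a rule with a universal constant $\kappa$ and the sample size conjectured by DBF.

*Proof sketch.* Restrict the path to $U$, allowing only the inherited signs on $F$. The noise selects about half of $F$. The other half is negatively correlated with the residual, and this keeps the problem well conditioned even when $X_U$ has a kernel. A potential argument then bounds the length of $\theta$ up to time $\tau$ by $O(\sqrt M+\sigma\tau)$.

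The dual variable of a new null coordinate is an independent Gaussian projection of $\theta$. It therefore stays small, however many saddles are visited. Finally, we compare each true coordinate with a path on which it is unconstrained from the start. Its coefficient on that path is conditionally Gaussian, and the two dual curves remain close. Appendix C gives the full proof. ∎

**Inherited false positives.** One refit removes them, with no further data. Let $\bar q_j=\operatorname{sign}\bar\beta_j$ if $\bar\beta_j\ne0$, and $\bar q_j=q_j^0$ otherwise. Let $\hat\beta$ minimize $\mathcal L$ on $\mathcal F(\bar q)$.

**Corollary 1 (Exact support).** *There is $K'$, depending only on $\epsilon$, such that for $\sigma>0$, on the event of Theorem 1,*
$$\big\{j:|\hat\beta_j|>K'\|y-X\hat\beta\|\sqrt{\Lambda/n}\big\}=S.$$

### 3.2 Recovery at the last saddle

Averaging protects against a true coefficient being momentarily zero when the path is stopped. The next result gives conditions that exclude this event.

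**Theorem 2 (Recovery without averaging).** *The constant $K$ can be chosen so that, if $\sigma>0$, (3) holds and*
$$n\ge K\min\{\rho f_0,\ \rho^2m\Lambda\},\tag{4}$$
*then with probability at least $1-\delta$ the conclusions of Theorem 1 hold and $\operatorname{sign}\beta_S^\circ(\tau_{\rm stop})=\operatorname{sign}\beta_S^\star$.*

In the balanced regime, the exact conclusion of DBF therefore holds as soon as
$$n\ge C_L\big(s+\sqrt m\,f_0+m\log(d/\delta)\big).$$
This proves their conjecture for the last saddle in each of the following cases:

- $\sigma=O(a)$;
- $\sqrt m f_0=O(s+m\log d)$, which includes every initialization without false positives;
- $m^2\log d=O(s+f_0)$, for $\delta$ polynomially small in $d$.

### 3.3 Lower bounds and the phase transition

**Theorem 3 (Necessary sample sizes).**

1. *Let $k_0=s-m+f_0/2$ and $\epsilon\in(0,1)$. There are $c,C>0$, depending only on $\epsilon$, such that the following holds. If $n\le(1-\epsilon)k_0$ and $k_0\ge C(\|\beta_R^\star\|^2+\sigma^2)/a^2$, then with probability at least $1-Ce^{-ck_0}$ the first saddle interpolates the data. The path is then constant, and no coordinate of $R$ ever acquires its correct sign.*
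2. *Let $N_0=d-s-f_0$, $m\ge1$ and $n\le\frac14m\log N_0$. With probability tending to one as $N_0\to\infty$, no saddle has correct signs on half of $R$ before a coordinate outside $U$ reaches the dual boundary.*

The term $\rho^2\log d$ is necessary for every method, by the usual Fano argument. Placing one missing coefficient of size $a$ at $N_0$ possible positions gives distributions with pairwise Kullback–Leibler divergence $n/\rho^2$.

**Corollary 2 (Phase transition).** *Consider a sequence of problems in the balanced regime, with $L$ fixed, $\sigma>0$, $m\ge1$ and $m\log(ed)=o(s+f_0)$. Fix $\epsilon\in(0,1)$. If $n\ge(1+\epsilon)(s+f_0/2)$, the conclusions of Theorem 1 hold with probability tending to one. If $n\le(1-\epsilon)(s+f_0/2)$, then with probability tending to one no coordinate of $R$ is ever learned.*

*Proof.* Apply Theorem 1 with $\epsilon/2$ and $\delta=1/d$, and Theorem 3(1) with $\epsilon/2$. ∎

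By Theorem 2, the last saddle has the same transition when $\sigma=O(a)$ or $f_0=0$.

### 3.4 Comparison with earlier guarantees

The table lists sufficient sample sizes in the balanced regime, omitting the dependence on $\delta$ and $L$.

| Estimator | Sample size | Calibration needs |
|---|---|---|
| Last saddle (DBF) | $C(s+f_0+m^2+mf_0+m\log d)$ | $m+f_0$ |
| Last saddle (Theorem 2) | $(1+\epsilon)(s+f_0/2)+C_\epsilon\big(m\log d+\min\{\rho f_0,\rho^2m\log d\}\big)$ | no model parameter |
| Averaged path (Theorem 1) | $(1+\epsilon)(s+f_0/2)+C_\epsilon m\log d$ | no model parameter |

The weighted-Lasso benchmark of DBF needs order $(1+\rho^2)\big(m'\log d+(s-m')\log|\operatorname{supp}\beta^0|\big)$ samples, where $m'=|S\setminus\operatorname{supp}\beta^0|$. Corollary 1 reaches the same exact support with no logarithm on correctly inherited coordinates, and with an additive noise cost. In exchange, fine-tuning pays for wrong signs and pays linearly for $f_0$. Theorem 3 shows that both costs belong to the dynamics.

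## 4 Conclusion

When few coordinates remain to be learned, fine-tuning a diagonal linear network changes behavior at $s+f_0/2$ samples. Below this value, the inherited features absorb the missing signal. Above it, a stopping rule based only on the training residuals recovers that signal at the least-squares rate.

**Limitations and extensions.** One part of the conjecture of DBF remains open. When (4) fails, we do not prove that all true coordinates are active at a single saddle. We have not optimized the constant in front of $m\log d$. Like DBF, we treat independent Gaussian designs and the limit $\mu\to0$.

# Appendix

Norms are Euclidean or operator norms unless indicated otherwise. Derivatives of piecewise linear curves are right derivatives. After flipping columns of $X$, we assume that $\beta_S^\star>0$ and $q_F^0=1$.

## A The Dual Form of the Dynamics

Given closed intervals $I_1,\dots,I_d$ containing $0$, let $\mathcal P=\{\theta:X_j^\top\theta\in I_j\text{ for all }j\}$. Call $\beta$ *admissible* at $\theta\in\mathcal P$ if
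$$\beta_j(x-X_j^\top\theta)\le0\qquad\text{for all }j\text{ and all }x\in I_j.\tag{5}$$
Thus $\beta_j$ can be positive only when $X_j^\top\theta$ is the right endpoint of $I_j$, and negative only at the left endpoint. The associated *flow* satisfies $\theta(0)=0$ and $\dot\theta=r:=y-X\beta$, where $\beta$ minimizes $\mathcal L$ among admissible vectors. The path (2) is the flow for $I_j=[-1-q_j^0,1-q_j^0]$. The following facts are standard (Brezis, 1973; Burger et al., 2013).

**Lemma 1 (Basic properties).** *The flow exists and has finitely many linear pieces. The norm $\|r\|$ is nonincreasing, and $\beta_jX_j^\top r=0$ for every $j$. Any Lipschitz curve in $\mathcal P$ that starts at $0$ and has velocity $y-X\beta'$, with $\beta'$ admissible almost everywhere, equals $\theta$.*

*Proof.* The optimality conditions give $\beta_jX_j^\top r=0$ and show that $r$ is a feasible direction. Move along $r$ for as long as possible in $\mathcal P$. The vector $\beta$ stays admissible, and it stays optimal before the endpoint.

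At the endpoint $r$ is no longer feasible. The optimal residual is unique, so its norm drops strictly. There are finitely many admissible cones, and hence finitely many pieces.

For a second curve $\theta'$, (5) gives
$$\tfrac{d}{dt}\tfrac12\|\theta-\theta'\|^2=-\sum_j(\beta_j-\beta_j')X_j^\top(\theta-\theta')\le0.\qquad∎$$

**Proof of Proposition 1.** Put $q^\mu=\operatorname{arcsinh}(\beta^\mu/\mu)/(2\lambda)$. Conservation of $u_j^2-v_j^2$ gives the mirror identity $q^\mu=q^\mu(0)+X^\top\theta^\mu$. Also $q^\mu(0)=q^0+O(1/\lambda)$. Hence $\dot\theta^\mu=y-\nabla\Phi_\mu(\theta^\mu)$, where
$$\Phi_\mu(\theta)=\frac\mu{2\lambda}\sum_j\cosh\big(2\lambda(q_j^\mu(0)+X_j^\top\theta)\big).$$
This function is convex and nonnegative, and it is $O(1/\lambda)$ on $\mathcal P$.

The loss decreases, so the curves $\theta^\mu$ are uniformly Lipschitz. The quantity $\Phi_\mu(\theta^\mu)-y^\top\theta^\mu$ also decreases, so $|q_j^\mu|\le1+o(1)$ on bounded intervals. Every subsequential limit $\theta'$ therefore lies in $\mathcal P$.

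For $x\in\mathcal P$, convexity gives
$$\tfrac d{dt}\tfrac12\|\theta^\mu-x\|^2\le y^\top(\theta^\mu-x)+O(1/\lambda).$$
Integrating and passing to the limit shows that $y-\dot\theta'$ is normal to $\mathcal P$ at $\theta'$ almost everywhere. By Farkas' lemma it equals $X\beta'$ with $\beta'$ admissible. Lemma 1 gives $\theta'=\theta$. ∎

## B Statistical Preliminaries

In Appendices B–D we assume (3). The constants $c,C,\eta$ depend only on $\epsilon$, and not on $\kappa$ or $K$. We first choose $\kappa\le1$ small, and then $K$ large.

We use the following bound (Davidson and Szarek, 2001). For a fixed set of $p$ columns, each of the inequalities
$$\sigma_{\max}\le1+\frac{\sqrt p+t}{\sqrt n},\qquad \sigma_{\min}\ge1-\frac{\sqrt p+t}{\sqrt n}\tag{6}$$
fails with probability at most $e^{-t^2/2}$.

Let $G=X_U^\top X_U$ and $\mathcal C=\{v:v_F\ge0,\ v_{U^c}=0\}$. Let $z$ minimize $\|\xi-Xz\|$ over $\mathcal C$, and set
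$$A=S\cup\operatorname{supp}z,\qquad Z=U\setminus A,\qquad \xi'=\xi-Xz,\qquad \omega=-X_Z^\top\xi'.$$
By optimality, $X_A^\top\xi'=0$ and $\omega\ge0$.

**Lemma 2 (The face selected by the noise).** *With probability at least $1-\delta/2$, the vector $z$ is unique and:*

- *(G1) $\|X_U\|\le3$, $\|\xi\|\le2$, $\frac12\le\|X_j\|\le2$ for $j\in U$, and $\|G-I\|+\|X_U^\top\xi\|\le C\nu$.*
- *(G2) $\sigma_{\min}(X_{A\cup J})\ge c$ for every $J\subseteq Z$ with $|J|\le\eta n$.*
- *(G3) $\|\xi'\|\ge c$ and $\|z\|_\infty+\|\omega\|_\infty\le C\sqrt{\Lambda/n}$. At most $\eta n/4$ indices satisfy $|\omega_j|<c/\sqrt n$.*

*Proof.* Since $|U|\le2n$, (6) and chi-square concentration give (G1) with probability at least $1-\delta/4$.

Call $D\subseteq F$ *typical* if $|D|\le f_0/2+2\sqrt{f_0\Lambda}$. By Hoeffding's inequality, a fraction at least $1-\delta/8$ of all subsets is typical. For typical $D$, (3) gives
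$$s+|D|\le(1+\epsilon/2)(s+f_0/2)+4\Lambda/\epsilon\le(1-\epsilon/4)n.$$

Fix a typical $D$. Define $z^D,\xi'^D,\omega^D$ as above, but with $A=S\cup D$ and with unconstrained least squares on $A$. Let $\mathcal E_D$ be the event that (G2) and (G3) hold for these objects. We claim that $\mathbb P(\mathcal E_D)\ge1-\delta/8$.

For $\eta\le\epsilon/8$ and fixed $J$, (6) gives $\sigma_{\min}(X_{A\cup J})\ge\epsilon/32$, except with probability $e^{-\epsilon^2n/2048}$. There are at most $(2e/\eta)^{\eta n}$ sets $J$. For small $\eta$, (G2) therefore fails with probability at most $e^{-cn}$.

Next, $n\|\xi'^D\|^2$ is chi-square with at least $\epsilon n/4$ degrees of freedom. Given $X_A$, we have $z_A^D\sim\mathcal N(0,(X_A^\top X_A)^{-1}/n)$. Given $(X_A,\xi)$, the $\omega^D_j$ are independent $\mathcal N(0,\|\xi'^D\|^2/n)$ variables. Choose the last constant in (G3) so that each has probability at most $\eta/16$ of lying in $(-c/\sqrt n,c/\sqrt n)$. Gaussian tails and Hoeffding's inequality then prove the claim.

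It remains to pass to the random set $A$. Let $\mathcal K_D=\{z_D^D>0,\ \omega^D>0\}$. On this event, $z^D$ satisfies the optimality conditions on $\mathcal C$ with strict complementarity, so it is the unique minimizer. The events $\mathcal K_D$ are therefore disjoint, up to null sets.

The event $\mathcal K_D$ prescribes the signs of $f_0$ numbers, which are almost surely nonzero. Replacing $X_j$ by $-X_j$, for $j\in F$, flips the $j$-th number alone. It preserves both $\mathcal E_D$ and the law of the data. Thus $\mathbb P(\mathcal K_D\cap\mathcal E_D)=2^{-f_0}\mathbb P(\mathcal E_D)$. Summing over typical $D$ gives at least $1-\delta/4$. ∎

All deterministic statements in Appendices B–D are made on the event of Lemma 2.

**Lemma 3 (Conditioning on a cone).** *If $v$ is supported in $U$ and $v_j\ge0$ for all but at most one $j\in Z$, then $\|v\|\le C\|Xv\|$.*

*Proof.* We have $\omega^\top v_Z=-\xi'^\top Xv\le2\|Xv\|$. Let $Z'$ consist of the $j\in Z$ with $v_j\ge0$ and $\omega_j\ge c/\sqrt n$. By (G3),
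$$\|v_{Z'}\|_1\le C\sqrt n\,\big(\|Xv\|+\sqrt{\Lambda/n}\,\|v\|\big).$$
Let $J$ consist of $Z\setminus Z'$ and the indices of the $\lfloor\eta n/2\rfloor$ largest entries of $v_{Z'}$. Then $|J|\le\eta n$. The remainder $v'=v_{Z\setminus J}$ satisfies
$$\|v'\|\le\frac{\|v_{Z'}\|_1}{\sqrt{\lfloor\eta n/2\rfloor}}\le C\big(\|Xv\|+\sqrt{\Lambda/n}\,\|v\|\big).$$
By (G2), $\|v-v'\|\le C(\|Xv\|+3\|v'\|)$. Add the two bounds and absorb the term in $\|v\|$, using $n\ge K\Lambda$. ∎

The minimizer of $\mathcal L$ on $\mathcal C$ is $\hat\beta=\beta^\star+\sigma z$, and its residual is $\sigma\xi'$. We will see that it equals the refit of Corollary 1. By (G3) and $n\ge K\rho^2\Lambda$, we have $\hat\beta_i\ge\frac34\beta_i^\star$ on $S$. In particular $\hat\beta\ge0$.

**Lemma 4 (Integrated Gaussian process).** *Let $W(t)$ be a measurable centered Gaussian process with standard deviation $\varsigma(t)$, and let $\Sigma=\int\varsigma<\infty$. Then $\mathbb P(\int|W|>x\Sigma)\le2e^{-x^2/2}$.*

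*Proof.* The case $\Sigma=0$ is trivial. Otherwise, Jensen's inequality for the measure $\varsigma\,dt/\Sigma$ gives $\mathbb E\exp(x\int|W|/\Sigma)\le2e^{x^2/2}$. Apply Markov's inequality. ∎

## C Proof of Recovery with the Path-Length Rule

### C.1 Restricted and pinned flows

The *restricted flow* keeps the intervals of (2) on $S$. It uses $I_j=(-\infty,0]$ on $F$ and $I_j=\mathbb R$ outside $U$. For $i\in U$, the *flow pinned at $i$* is the restricted flow with $I_i$ replaced by $\{0\}$. Its $i$-th coefficient is unconstrained.

For any of these flows, let $b_j$ be the right endpoint of $I_j$ for $j\in U$, and write
$$e=b-X_U^\top\theta\ge0,\qquad v=\beta-\beta^\star.$$
The vector $b$ is supported in $R$, and its entries are at most $2$. Also $e_j\le2$ on $S$, and $e_j>0$ implies $\beta_j\le0$. Lemma 3 applies to $v$, so
$$\|v\|\le C\|Xv\|\le C(\|r\|+\sigma).\tag{7}$$

**Lemma 5 (Length).** *The restricted flow and every pinned flow satisfy $\int_0^t\|r\|\le C\sqrt M+4\sigma t$.*

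*Proof.* It suffices to consider the initial interval on which $\|r\|>4\sigma$. Let $\Psi=\sum_{j\in S}\beta_j^\star e_j$, so that $\Psi(0)\le2aM$. By Lemma 1,
$$\dot\Psi=v^\top X^\top r=(\sigma\xi-r)^\top r\le-\|r\|^2/2.$$
If $j\in S$ and $e_j>0$, then $|v_j|\ge\beta_j^\star\ge a$. Hence (7) gives $\Psi\le2\|v\|^2/a\le C\|r\|^2/a$. It follows that $\|r\|\le-C\dot\Psi/\sqrt{a\Psi}$. The integral of the right side is at most $C\sqrt{\Psi(0)/a}$. ∎

**Lemma 6 (Approach to the constrained fit).** *The restricted flow and every flow pinned at some $i\in S$ satisfy $\|\beta(t)-\hat\beta\|\le C\sqrt m/t$.*

*Proof.* Put $h=\hat\beta-\beta$ and $H=\int_0^th$. Then $r=\sigma\xi'+Xh$ and $XH=\theta-t\sigma\xi'$. Moreover $\xi'^\top Xh=\omega^\top\beta_Z\ge0$, and Lemma 3 applies to $-h$ and $-H$.

Let $\Psi=\hat\beta_U^\top e\ge0$. Since $\beta_U^\top e\le0$,
$$\frac d{dt}\Big(b^\top H_U-\frac12\|XH\|^2\Big)=h_U^\top e+t\sigma\xi'^\top Xh\ge\Psi.$$
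Consequently $\int_0^t\Psi\le C\|b\|\|XH\|-\frac12\|XH\|^2\le Cm$.

The excess $E=\|r\|^2-\|\sigma\xi'\|^2=\|Xh\|^2+2\sigma\xi'^\top Xh$ is nonincreasing. Lemma 1 gives $\dot\Psi=-(Xh)^\top r\le-E/2$. Therefore $tE(t)/4\le\Psi(t/2)\le Cm/t$. Finally, $\|h\|^2\le CE$. ∎

From now on, plain symbols refer to the restricted flow and tildes to the flow pinned at $i$. Let $\Delta=\theta-\tilde\theta$.

**Lemma 7 (Comparison).** *We have $\|\Delta(t)\|\le\|X_i\|\int_0^t|\tilde\beta_i|$. If $i\in S$, then also $\|\Delta(t)\|^2\le4\int_0^t|\tilde\beta_i|$.*

*Proof.* Apply (5) to both flows at each $j\ne i$. Since $X_i^\top\tilde\theta=0$ and $\beta_iX_i^\top\theta\ge0$,
$$\tfrac d{dt}\tfrac12\|\Delta\|^2\le-(\beta_i-\tilde\beta_i)X_i^\top\theta\le\tilde\beta_iX_i^\top\theta.$$
Now use $|X_i^\top\theta|=|X_i^\top\Delta|\le\|X_i\|\|\Delta\|$. For $i\in S$, we may instead use $|X_i^\top\theta|\le2$. ∎

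Let $P_i$ project onto $X_i^\perp$, and let $\mathcal G_i$ be the sigma-field generated by $(X_i,P_iX_{U\setminus i},P_i\xi)$. Minimizing first over the free coefficient $\tilde\beta_i$ shows that $(\tilde\theta,\tilde\beta_{U\setminus i})$ is a flow for the data $(P_iX_{U\setminus i},P_iy)$. Choosing least-norm minimizers makes it $\mathcal G_i$-measurable. Moreover,
$$\tilde\beta_i-\beta_i^\star=X_i^\top\big(\sigma\xi-X_{U\setminus i}\tilde v_{U\setminus i}\big)/\|X_i\|^2.\tag{8}$$
Given $\mathcal G_i$, the components of $\xi$ and of the other columns along $X_i$ are independent $\mathcal N(0,1/n)$ variables. Thus (8) is conditionally a centered Gaussian process, with variance $(\sigma^2+\|\tilde v_{U\setminus i}\|^2)/(n\|X_i\|^2)$.

### C.2 Proof of Theorem 1

Assume first that $\sigma>0$. With $c$ the lower bound on $\|\xi'\|$ in (G3), define the deterministic quantities
$$\ell=\kappa\sqrt{n/\Lambda},\qquad T=\ell/(8\sigma),\qquad T_+=\ell/(c\sigma).$$
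By (3), both $aT$ and $\sigma T/\sqrt{1+M}$ are at least $\kappa\sqrt K/8$. We may therefore take them as large as needed.

**Step 1: the path equals the restricted flow.** For $j\notin U$, the column $X_j$ is independent of the restricted flow. Apply Lemma 4 conditionally to $X_j^\top r$. For $i\in U$, apply it to (8) given $\mathcal G_i$. With $x=3\sqrt\Lambda$, the $d$ bounds hold together with probability at least $1-\delta/8$. Intersecting with the event of Lemma 2, and using Lemma 5 and (7), we obtain
$$\max_{j\notin U}\int_0^{T_+}|X_j^\top r|\le C\kappa\le\frac14,\qquad \max_{i\in U}\int_0^{T_+}|\tilde\beta_i-\beta_i^\star|\le C\kappa\le\frac14.\tag{9}$$
This fixes $\kappa$.

The first bound gives $|X_j^\top\theta|\le1/4$ outside $U$. For $i\in F$, Lemma 7 gives $e_i=-X_i^\top\Delta\le\|X_i\|^2/4\le1$. Every constraint dropped from (2) is therefore slack on $[0,T_+]$. By Lemma 1, the path (2) coincides there with the restricted flow, and the two have the same admissible vectors.

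Lemma 5 gives $\int_0^T\|r\|\le\ell$. Also $\|r\|\ge\sigma\|\xi'\|\ge c\sigma$, because $\beta\in\mathcal C$. Hence $\tau:=\tau_{\rm stop}\in[T,T_+]$, which proves claim 1.

We record two consequences. Lemma 6 and $\|z\|\le C\|Xz\|\le C$ give
$$\|v(t)\|+\|r(t)\|\le C\sigma\qquad(t\ge T/4).\tag{10}$$
Lemma 7 and (9) give, for $i\in S$,
$$\|\Delta(t)\|\le C\sqrt{\beta_i^\star T}\qquad(t\le T_+).\tag{11}$$

**Step 2: estimation.** Put $w=\sigma X_U^\top\xi-(G-I)v_U$, so that $\dot e=v_U-w$. By (G1) and (10), $\|w(t)\|\le C\sigma\nu$ for $t\ge T/4$.

We have $\dot e_j=0$ whenever $\beta_j\ne0$, and almost everywhere on $\{e_j=0\}$. At such times $v_j=w_j$. At the remaining times $v_j=-\beta_j^\star$. Thus, almost everywhere,
$$v_j^2\le w_j^2+(\beta_j^\star)^2\,\mathbf 1\{e_j>0\}.\tag{12}$$

Fix $j\in S$. Let $t_j$ be a zero of $e_j$ in $[\tau/4,\tau/2]$ if there is one, and let $t_j=\tau/4$ otherwise. Put $O_j=\{t\in[t_j,\tau]:e_j(t)>0\}$. In both cases $e_j(t_j)\le\beta_j^\star|O_j|/2$. In the second case this follows from $|O_j|\ge\tau/4$ and $aT\ge16$.

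On $O_j$ we have $\dot e_j\le-\beta_j^\star+|w_j|$. Since $e_j(\tau)\ge0$, it follows that $\beta_j^\star|O_j|\le2\int_{O_j}|w_j|$. By Cauchy–Schwarz, $(\beta_j^\star)^2|O_j|\le4\int_{\tau/4}^\tau w_j^2$. Summing (12) gives
$$\int_{\tau/2}^\tau\|v\|^2\le5\int_{\tau/4}^\tau\|w\|^2\le C\tau\sigma^2\nu^2.$$

Jensen's inequality now bounds $\|\bar\beta-\beta^\star\|$. The same display provides $t\le\tau$ with $\|v(t)\|\le C\sigma\nu$. The quantity $\|r\|^2-\|\sigma\xi\|^2=\|Xv\|^2-2\sigma\xi^\top Xv$ is nonincreasing. By (7) and (G1),
$$c\|v(\tau)\|^2-C\sigma\nu\|v(\tau)\|\le C\sigma^2\nu^2.$$
This proves claim 2.

**Step 3: signs of the average.** Let $J$ be the set of $j\in Z$ such that $e_j(t)=0$ for some $t\in[\tau/2,\tau]$. For such $j$ and $t$, with $h=\hat\beta-\beta$,
$$0\le e_j(\tau/4)-e_j(t)=-\sigma\omega_j(t-\tau/4)+\int_{\tau/4}^tX_j^\top Xh.$$
Hence $\sigma\omega_j\tau/4\le\int_{\tau/4}^\tau|X_j^\top Xh|$. Minkowski's inequality and Lemma 6 give $\|\omega_J\|\le C\sqrt m/(\sigma T)$. By (G3),
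$$|J|\le\frac{\eta n}4+\frac{Cnm}{(\sigma T)^2}\le\frac{\eta n}2.$$

Fix $i\in S$. The same argument bounds the corresponding set $\tilde J$ of the pinned flow. The vector $x=\int_{\tau/2}^\tau(\beta-\tilde\beta)$ is supported in $A\cup J\cup\tilde J$, and $Xx=\Delta(\tau/2)-\Delta(\tau)$. By (G2) and (11), $|x_i|\le C\sqrt{\beta_i^\star T}$. Together with (9), this gives
$$\frac\tau2\bar\beta_i\ge\frac\tau2\beta_i^\star-\frac14-C\sqrt{\beta_i^\star T}>0,$$
because $\beta_i^\star T\ge aT$ is large. This proves claim 3.

**Step 4: gradient flow.** For $j\notin A\cup J$, we have $|q_j|<1$ on the compact interval $[\tau/2,\tau]$. By Proposition 1, $\beta_j^\mu=\mu\sinh(2\lambda q_j^\mu)$ tends to zero uniformly there. The same proposition shows that the average of $X\beta^\mu$ tends to $X\bar\beta$. Since $X_{A\cup J}$ is injective, the average of $\beta^\mu$ tends to $\bar\beta$.

**The noiseless case.** If $\sigma=0$, Lemma 5 bounds all total lengths by $C\sqrt M<\ell$. The bounds (9) then hold with $T_+=\infty$, so the path equals the restricted flow at all times and is never stopped. Its length is finite, so its last piece has $r=0$. By (7), it ends at $\beta^\star$. ∎

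### C.3 Proof of Corollary 1

We have $\bar\beta_S>0$ and $\bar\beta_F\ge0$. Thus $\bar q$ equals $1$ on $U$ and $0$ elsewhere. The face $\mathcal F(\bar q)$ is contained in $\mathcal C$ and contains $\beta^\star+\sigma z$, so the refit equals this vector.

Its residual norm lies in $[c\sigma,2\sigma]$. Its entries are at most $C\sigma\sqrt{\Lambda/n}$ on $F$ and at least $3a/4$ on $S$. Take $K'=C/c$ and use $n\ge K\rho^2\Lambda$. ∎

## D Proof of Recovery at the Last Saddle

We keep the notation and events of Appendix C. We show that $\beta_S(t)>0$ for all $t\ge T$, which proves Theorem 2.

If $n\ge K\rho^2m\Lambda$, Lemma 6 gives $\|\beta(t)-\hat\beta\|\le a/2$ for $t\ge T$, and we are done. Otherwise $\rho>1$ by (3), and $n\ge K\rho f_0$ by (4). In that case $|U|\le(1-\epsilon/4)n$. Set
$$\Gamma=G^{-1},\qquad \beta^{\rm ls}=\Gamma X_U^\top y,\qquad \phi=(f_0+\Lambda)/n.$$
Given $X$, we have $\beta^{\rm ls}-\beta_U^\star\sim\mathcal N(0,\sigma^2\Gamma/n)$. By (6) and Gaussian concentration, outside an additional event of probability $\delta/8$,
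$$\|\Gamma\|\le C,\qquad\|\beta^{\rm ls}-\beta_U^\star\|_\infty\le a/4,\qquad\|X_F\beta_F^{\rm ls}\|^2\le C\sigma^2\phi.\tag{13}$$

In this appendix, write $h=\beta^{\rm ls}-\beta_U$ and $E=h^\top Gh$. Then $E$ is nonincreasing and
$$\Gamma\dot e=-h.\tag{14}$$
On $B(t)=\{i\in S:\beta_i(t)\le0\}$ we have $h_i\ge\frac34\beta_i^\star$. Hence
$$a^2|B|\le\sum_{i\in B}(\beta_i^\star)^2\le CE.\tag{15}$$
Both $e_S$ and $\dot e_S$ are supported in $B$.

### D.1 Interaction between coordinates

Fix $i\in S$ and put $\gamma=\Gamma_{U\setminus i,i}$. Let $\mathcal X_i$ be the set of increments of $\tilde e_{U\setminus i}$ between any two of $d+1$ equally spaced times spanning $[T/4,T]$. This set contains $0$ and is $\mathcal G_i$-measurable.

**Lemma 8 (Cross terms).** *Outside an additional event of probability $\delta/8$, the following holds for all $i\in S$, $\tilde x\in\mathcal X_i$ and integers $N\ge0$. If $x\in\mathbb R^{U\setminus i}$ has at most $N$ nonzero entries in $S$, then*
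$$|\gamma^\top x|\le C\sqrt{\Lambda/n}\,\|x\|+C\sqrt{N\Lambda/n+\phi}\;\|x-\tilde x\|.$$

*Proof.* Block inversion gives $\gamma=-\tilde G^{-1}X_{U\setminus i}^\top X_i/\|X_i\|^2$, where $\tilde G=X_{U\setminus i}^\top P_iX_{U\setminus i}$. The matrix $\tilde G^{-1}$ is a principal submatrix of $\Gamma$. The $\mathcal G_i$-measurable event $\{\|\tilde G^{-1}\|\le C,\ \|X_i\|\ge\frac12\}$ therefore contains our good event. On it, $\gamma$ is conditionally centered Gaussian with covariance at most $(C/n)I$.

Let $\tilde x^N$ be a closest vector to $\tilde x$ among those with at most $N$ nonzero entries in $S$. A union bound over polynomially many Gaussian variables gives, simultaneously,
$$\|\gamma\|_\infty\le C\sqrt{\Lambda/n},\qquad\|\gamma_F\|\le C\sqrt\phi,\qquad|\gamma^\top\tilde x^N|\le C\sqrt{\Lambda/n}\,\|\tilde x^N\|.$$
The vector $x-\tilde x^N$ has at most $2N$ nonzero entries in $S$, and its norm is at most $2\|x-\tilde x\|$. Apply the first two bounds to it. In the third, use $\|\tilde x^N\|\le\|x\|+2\|x-\tilde x\|$. ∎

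Define
$$p(t)=\max_{i\in S}\frac{\Gamma_{ii}e_i(t)}{\beta_i^\star}\le\frac Ca,\qquad\psi(t)=\sqrt{E(t)/\sigma^2+\phi}.$$
The function $\psi$ is nonincreasing, and $\psi(T/4)\le C$ by (10).

**Lemma 9 (Distance to the boundary).** *For $T/4\le t_1\le t_2\le T$,*
$$p(t_2)\le\Big(p(t_1)-\frac{t_2-t_1}2\Big)_++C\psi(t_1)\sqrt{T/a}.$$

*Proof.* Fix $i\in S$ with $e_i(t_2)>0$. Let $t'$ be the last zero of $e_i$ in $[t_1,t_2]$, or $t_1$ if there is none. Put $x=(e(t_2)-e(t'))_{U\setminus i}$.

By (10), $\|x\|\le C\sigma(t_2-t')$. By (15), $x$ has at most $N\le CE(t_1)/a^2$ nonzero entries in $S$. Since $\rho^2\Lambda\le n$, we have $N\Lambda/n+\phi\le C\psi(t_1)^2$.

On $[T/4,T]$, (G3) and Lemma 6 give $\|\dot{\tilde e}\|\le\sigma\|\omega\|+C\sqrt m/T\le C\sqrt d/T$. Rounding $t'$ and $t_2$ to the grid therefore changes $\tilde e$ by at most $C$. Also $(e-\tilde e)_{U\setminus i}=-X_{U\setminus i}^\top\Delta$. By (11), some $\tilde x\in\mathcal X_i$ satisfies $\|x-\tilde x\|\le C\sqrt{\beta_i^\star T}$.

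On $(t',t_2]$ we have $h_i\ge\frac34\beta_i^\star$. Integrate row $i$ of (14), apply Lemma 8, and use $C\sigma\sqrt{\Lambda/n}\le a/4$:
$$\Gamma_{ii}\big(e_i(t_2)-e_i(t')\big)\le-\tfrac12\beta_i^\star(t_2-t')+C\psi(t_1)\sqrt{\beta_i^\star T}.$$
Dividing by $\beta_i^\star\ge a$ proves the lemma. ∎

### D.2 Proof of Theorem 2

**Decay of the excess loss.** Let $\Psi=\sum_{i\in S}\beta_i^{\rm ls}e_i$. By (15) and $\Gamma_{ii}\ge1/9$, we have $0\le\Psi\le CpE$. Lemma 1 gives
$$\dot\Psi=-E+(X_F\beta_F^{\rm ls})^\top X_Uh.$$
By (13), this is at most $-E/2$ whenever $E\ge E_*:=C_1\sigma^2\phi$, for a suitable $C_1\ge1$. Since $\Psi$ cannot become negative, there is a constant $C_2$ such that
$$E\big(t+C_2p(t)\big)\le\max\{E(t)/4,\ E_*\}.\tag{16}$$

Start from $t_0=T/4$. As long as $E(t_k)>E_*$, set
$$t_k'=t_k+2p(t_k),\qquad t_{k+1}=t_k'+C_2p(t_k').$$
For these indices, (16) gives $\psi(t_k)\le C2^{-k}$. While the times stay below $T$, Lemma 9 bounds both $p(t_k')$ and $p(t_{k+1})$ by $C2^{-k}\sqrt{T/a}$. The total elapsed time is thus at most
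$$C/a+C\sqrt{T/a}\le T/4.$$
By induction, all the times stay below $T/2$. The construction ends after finitely many steps because $E_*>0$. Hence $E(T/2)\le E_*$.

**Activation of all true coordinates.** For $t\ge T/2$, we have $\|\dot e\|\le3\sqrt E\le C\sigma\sqrt\phi$. By (15), $|B|\Lambda/n\le C\phi$. Lemma 8 with $\tilde x=0$ gives
$$|\gamma^\top\dot e_{U\setminus i}|\le C\sigma\phi\le a/4,$$
where we used $n\ge K\rho f_0$ and $n\ge K\rho^2\Lambda\ge K\rho\Lambda$. By (14),
$$\beta_i(t)\le0\quad\Longrightarrow\quad\Gamma_{ii}\dot e_i(t)\le-a/2.$$
Thus $e_i$ reaches zero by time $T/2+C/a\le T$ and stays there. From then on $\dot e_i=0$, and the implication forces $\beta_i>0$.

The failure probabilities in Appendices B–D sum to less than $\delta$. ∎

## E Proof of the Lower Bounds

**Proof of Theorem 3(1).** We may assume that $k_0$ is large, by increasing $C$. Let $Q=U\setminus R$, and let $\mathbf G=\sqrt nX_Q$, a standard Gaussian matrix.

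We use Gordon's comparison inequality (Gordon, 1988). Let $V$ be a compact subset of the unit sphere of $\mathbb R^Q$, and let $g_0\in\mathbb R$, $g\in\mathbb R^n$ and $h\in\mathbb R^Q$ be standard Gaussian, independent of each other and of $\mathbf G$. Then, for every $x$,
$$\mathbb P\Big(\min_{\|\theta\|=1}\max_{v\in V}\theta^\top\mathbf Gv+g_0\ge x\Big)\ge\mathbb P\Big(\max_{v\in V}h^\top v-\|g\|\ge x\Big).$$

Choose $t_*$ such that $\mathbb E[g_0^2\mathbf 1\{|g_0|\le t_*\}]\ge1-\epsilon/4$, and take
$$V=\big\{v:\|v\|=1,\ v_F\ge0,\ \|v_{S\setminus R}\|_\infty\le2t_*/\sqrt{k_0}\big\}.$$
Define $h'_j=h_j\mathbf 1\{|h_j|\le t_*\}$ on $S\setminus R$, and $h_j'=(h_j)_+$ on $F$. Then $\mathbb E\|h'\|^2\ge(1-\epsilon/4)k_0$. By Bernstein's inequality, with probability at least $1-Ce^{-ck_0}$,
$$\|h'\|^2\ge(1-\epsilon/2)k_0,\qquad\|g\|^2\le(1-3\epsilon/4)k_0.$$
On this event $h'/\|h'\|\in V$. Since $h^\top h'=\|h'\|^2$, we get $\max_Vh^\top v-\|g\|\ge\epsilon\sqrt{k_0}/8$.

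Gordon's inequality and a tail bound for $g_0$ show that the min-max is at least $\epsilon\sqrt{k_0}/16$, with probability at least $1-Ce^{-ck_0}$. Comparing support functions, $\mathbf G\operatorname{conv}V$ then contains the centered ball of that radius.

Put $\varsigma^2=\|\beta_R^\star\|^2+\sigma^2$. The vector $\sqrt n(X_R\beta_R^\star+\sigma\xi)$ has law $\mathcal N(0,\varsigma^2I_n)$. Its norm is at most $\varsigma\sqrt{k_0}$ with probability at least $1-e^{-ck_0}$. It therefore equals $\mathbf Gv$ for some $v\in(16\varsigma/\epsilon)\operatorname{conv}V$. This vector satisfies $v_F\ge0$ and
$$\|v_{S\setminus R}\|_\infty\le\frac{32t_*\varsigma}{\epsilon\sqrt{k_0}}\le a.$$
Hence $\beta_Q^\star+v$, extended by zero, belongs to $\mathcal F(q^0)$ and interpolates $y$. The first residual vanishes, so $q$ never moves. ∎

**Proof of Theorem 3(2).** The argument follows the converse for the Lasso in Wainwright (2009). Consider the flow (2) with $I_j$ replaced by $\mathbb R$ outside $U$. It is independent of $X_{U^c}$, and it agrees with (2) until an outside coordinate reaches the dual boundary.

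A coordinate $i\in R$ can have its correct sign only if $X_i^\top\theta\ge1$. Let $t^\star$ be the first time at which $\|X_R^\top\theta\|^2\ge m/2$ for this flow. If $t^\star=\infty$, there is nothing to prove.

By (6), with probability at least $1-N_0^{-1/200}$,
$$\sqrt n\|X_R\|\le\sqrt n+\sqrt m+0.1\sqrt{\log N_0}\le\sqrt m\,\big(1+0.6\sqrt{\log N_0}\big).$$
Condition on $(X_U,\xi)$ in this event. The $N_0$ variables $X_j^\top\theta(t^\star)$, $j\notin U$, are independent centered Gaussians with variance at least $\frac12(1+0.6\sqrt{\log N_0})^{-2}$. Each exceeds $1$ in absolute value with probability at least $N_0^{-0.36-o(1)}$. With probability tending to one, at least one of them does. An outside coordinate has then reached the boundary strictly before $t^\star$. ∎
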